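# A Short Monotonicity Proof for a Differential Privacy Mechanism with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The PINE mechanism of Luo and Jennings (2020) pays users to join a survey in which privacy improves with the number of participants. Its main guarantee is that, under a condition on the users' privacy sensitivities, every payment induces a unique stable threshold equilibrium and the payment that PINE posts is optimal. The published proof rests on a contraction estimate. We replace that estimate by two observations: best-response trajectories are monotone, and equilibria are the points at which one explicit break-even curve equals the payment. The resulting proof is self-contained and uses no fixed-point theorem or second derivative. It works whenever the curve is strictly increasing, which holds under the original condition and also for every non-increasing sensitivity density allowed by the model. A supplementary argument shows that strict increase is necessary for every payment to have exactly one stable equilibrium.

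## 1. Introduction

The initiator of a crowdsourced survey needs many answers, and the people who hold those answers may want compensation for their loss of privacy. When she publishes a noisy average, each additional participant makes the others harder to detect. Participation therefore has a positive *network effect*. Luo and Jennings (2020), henceforth LJ, model this situation as a two-stage game and derive from it the PINE (Privacy Incentivization with Network Effects) mechanism.

Their main result has three parts:

- Under a bound on the sensitivity density, the users have a unique stable equilibrium, of threshold form (their Proposition 2 and Theorem 1).
- The optimal payment is found by optimizing over thresholds, and has three regimes when the density is non-increasing (their Theorems 2–4).
- The resulting mechanism is individually rational, differentially private and payoff-maximizing (their Proposition 7).

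However, the proof does more work than the model requires. It bounds the slope of the best-response map in three separate cases and applies the contraction principle. The bound it needs is also restrictive: for uniform sensitivities, it fails as soon as there are two users.

In this paper we prove all three parts from the definitions. Since the network effect is positive, best responses move in one direction and must converge. It only remains to count the equilibria. We do this with the *break-even payment* $p(\theta)$, which leaves a user of sensitivity $\theta$ indifferent when all less sensitive users participate.

This approach has three benefits. First, when $p$ is strictly increasing, existence, uniqueness and stability take one paragraph, and the sign of $p'$ shows that LJ's bound implies this hypothesis. Second, the same sign calculation covers all non-increasing densities at every population size, which is the range in which LJ state their payment formula. Third, the hypothesis is exact: it is equivalent to having one stable equilibrium at every payment. This last fact is a supplement, and no other proof depends on it.

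Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 solve the two stages of the game, and Section 6 derives the guarantees of PINE. Section 7 compares the two proofs and Section 8 concludes. The appendices contain all the proofs.

## 2. Related Work

One line of research studies how privacy affects participation. Ghosh and Ligett (2013) let a user's privacy depend on the size of the database and characterize the threshold equilibria that arise. Sen, Wang, and Ziani (2024) reduce participation in a data market with endogenous privacy costs to a scalar fixed-point equation. Neither paper treats the payment problem considered here.

A second line establishes convergence of adoption dynamics by contraction. Ren, Park, and van der Schaar (2010) use a condition of the same form as LJ's, and Luo, Gao, and Huang (2016) use a contraction in a spectrum market. Both models involve congestion, which can make best responses oscillate. In LJ's model oscillation is impossible, and this is why the estimate can be dropped.

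Our tools are classical. Reading network equilibria from the indifference curve of the marginal user goes back to Rohlfs (1974); see also Easley and Kleinberg (2010, Chapter 17). Monotone best-response iteration is familiar from threshold models (Granovetter, 1978) and games with complementarities (Topkis, 1979). Our hypothesis on $p$ is a scalar form of the scalability condition of Yates (1995), and Kennan (2001) gives a related uniqueness argument for concave maps. We borrow these ideas but invoke none of these theorems.

The closest work is LJ's paper itself, which contains the only proof of their result that we know of. The function $p$ and the reduced objective $U$ below are their equations (16) and (18), and Ren et al. make a similar change of variable. LJ introduce $p$ after the equilibrium analysis, as a device for optimization. Our contribution is to introduce it first, on the whole half-line, and let it carry the equilibrium analysis as well. The privacy calculation is the standard one of Dwork, McSherry, Nissim, and Smith (2006).

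## 3. The Two-Stage Game

We use LJ's model. There are $N\ge 1$ potential users. The noise parameter $\epsilon$, the error tolerance $T$ and the penalty $v$ are fixed positive numbers.

### 3.1 The Initiator

The initiator offers each participant a payment $\pi\ge0$ for one private bit. She publishes the mean of the collected bits plus Laplace noise of density $\frac{\epsilon}{2}e^{-\epsilon|w|}$. With $m$ participants, her payoff is defined to be

$$-vA(m)-\pi m,\qquad\text{where}\quad A(m)=2e^{-mT^2/12}+e^{-T\epsilon/2}. \tag{1}$$

### 3.2 The Users

User $j$ has a privacy sensitivity $\theta_j\in[0,\bar\theta]$, where $\bar\theta>0$. Sensitivities have a density $h$ that is continuous on $[0,\bar\theta]$ and positive on $(0,\bar\theta)$. (LJ also require positivity at the endpoints.) The distribution function $H$ is thus continuous, strictly increasing on $[0,\bar\theta]$ and equal to $1$ beyond $\bar\theta$.

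A user receives $\pi-\theta_j\epsilon/m$ if he participates and $0$ otherwise. He participates when indifferent. If a fraction $x\in[0,1]$ of the population participates, the model takes the number of participants to be $m=1+(N-1)x$. His best response is therefore to participate exactly when $\theta_j$ is at most the threshold

$$\tau(x)=\frac{\pi\,[1+(N-1)x]}{\epsilon}. \tag{2}$$

### 3.3 Equilibrium and Stability

The initiator chooses $\pi$ first, and the users then respond. At state $x$, the fraction who wish to participate is $H(\tau(x))$.

**Definition 1.** *A state $x$ is a* Nash equilibrium *if $x=H(\tau(x))$. A* trajectory *is a sequence with $x^0\in[0,1]$ and $x^{t+1}=H(\tau(x^t))$. An equilibrium is* stable *if trajectories that start sufficiently near it stay near it and converge to it.*

## 4. The Users' Equilibrium Strategies

We begin with the second stage. For every $\theta\ge0$, including $\theta>\bar\theta$, define

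$$n(\theta)=1+(N-1)H(\theta),\qquad p(\theta)=\frac{\epsilon\theta}{n(\theta)}. \tag{3}$$

These are the number of participants and the break-even payment at threshold $\theta$.

**Proposition 1.** *For any $\pi\ge0$, the equilibria $x$ correspond one-to-one to the solutions $\theta\ge0$ of $p(\theta)=\pi$, through $\theta=\tau(x)$ and $x=H(\theta)$.*

The proof is in Appendix A. Uniqueness of equilibrium is thus a question about a single curve that does not depend on $\pi$. Let $K=\max_{\theta\in[0,\bar\theta]}\theta h(\theta)$.

**Proposition 2.** *The function $p$ is strictly increasing on $[0,\infty)$ if either (i) $(N-1)K<1$, or (ii) $h$ is non-increasing on $[0,\bar\theta]$.*

The proof is in Appendix B. Condition (i) is exactly LJ's hypothesis. Their inequality (10) reads
$$\max_{x\in[0,1]}\frac{N-1}{1+(N-1)x}<\frac1K,$$
and its left side equals $N-1$.

**Theorem 1.** *Suppose that $p$ is strictly increasing. For every $\pi\ge0$ there is exactly one Nash equilibrium $x^*$. Every trajectory converges to it monotonically, so it is stable. User $j$ participates if and only if $\theta_j\le\tau(x^*)$. Moreover:*

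*(a) If $\pi N/\epsilon\ge\bar\theta$, then $x^*=1$ and all $N$ users participate.*

*(b) If $\pi N/\epsilon<\bar\theta$, then $\tau(x^*)<\bar\theta$ and $x^*<1$. The number of participants is $1+(N-1)x^*$, where $x^*$ is the unique solution in $[0,1]$ of*
$$x=H\!\left(\frac{\pi[1+(N-1)x]}{\epsilon}\right).$$

The proof is in Appendix C. With Proposition 2(i), this gives LJ's Proposition 2 and Theorem 1.

In their footnote 11, LJ add that the characterization persists whenever every payment has a unique stable equilibrium. Theorem 1 covers this version too, by the following converse, proved in Appendix G.

**Proposition 3.** *Every payment $\pi\ge0$ has exactly one stable equilibrium if and only if $p$ is strictly increasing. If $p(a)>p(b)$ for some $0\le a<b$, then some payment has at least two stable equilibria.*

## 5. The Initiator's Optimal Payment

We now turn to the first stage. At an equilibrium with threshold $\theta$, the initiator's total payment is $p(\theta)n(\theta)=\epsilon\theta$. Her payoff is therefore

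$$U(\theta)=-vA(n(\theta))-\epsilon\theta. \tag{4}$$

Let $\Theta^*$ be the set of maximizers of $U$ on $[0,\bar\theta]$. Since $U$ is continuous, $\Theta^*$ is non-empty and compact.

**Theorem 2.** *Among all pairs consisting of a payment and an equilibrium at that payment, the initiator's payoff is maximized exactly by the pairs $(p(\theta^*),H(\theta^*))$ with $\theta^*\in\Theta^*$.*

*If $p$ is strictly increasing, the optimal payments are therefore exactly the numbers $p(\theta^*)$ with $\theta^*\in\Theta^*$. The choice $\theta^*=\min\Theta^*$ is then the cheapest, both per participant and in total.*

This gives LJ's Proposition 3 and Theorem 4, and is proved in Appendix D. Its first part needs no uniqueness assumption, although without one the users might settle on a different equilibrium at the same payment.

For non-increasing densities the optimum is determined by the marginal benefit of raising the threshold,

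$$M(\theta)=\frac{vT^2}{6}(N-1)\,h(\theta)\,e^{-n(\theta)T^2/12},\qquad \theta\in[0,\bar\theta]. \tag{5}$$

**Theorem 3.** *Suppose that $h$ is non-increasing on $[0,\bar\theta]$. Then every payment has a unique equilibrium, which is stable, and the optimal threshold $\theta^*$ and payment $\pi^*$ are unique:*

*(a) Low noise. If $\epsilon\ge M(0)$, then $\theta^*=0$ and $\pi^*=0$. Only users of sensitivity zero participate.*

*(b) Medium noise. If $M(\bar\theta)<\epsilon<M(0)$, then $\theta^*$ is the unique solution of $M(\theta)=\epsilon$ and*
$$\pi^*=\frac{\epsilon\theta^*}{1+(N-1)H(\theta^*)}.$$
*The users with $\theta_j\le\theta^*$ participate.*

*(c) High noise. If $\epsilon\le M(\bar\theta)$, then $\theta^*=\bar\theta$ and $\pi^*=\epsilon\bar\theta/N$. All users participate.*

The proof is in Appendix E. Since $n(0)=1$ and $n(\bar\theta)=N$, these are the three regimes of LJ's Theorems 2 and 3, written in terms of $\epsilon$ instead of $1/\epsilon$.

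## 6. The Guarantees of PINE

In our notation, LJ's mechanism is as follows.

**Algorithm 1** PINE

1. Compute $\theta^*=\min\Theta^*$ and announce $\epsilon$ and the payment $\pi^*=p(\theta^*)$.
2. Collect one bit from each user who accepts, and pay him $\pi^*$.
3. Publish the mean of these bits plus Laplace noise of scale $1/\epsilon$.

**Theorem 4.** *Suppose that $p$ is strictly increasing, as it is under either condition of Proposition 2. Then PINE maximizes the initiator's equilibrium payoff over all payments $\pi\ge0$, and gives every user a non-negative equilibrium payoff.*

*On a database of $k\ge1$ bits, its output is $\epsilon/k$-differentially private: changing one bit, or deleting one when $k\ge2$, alters the output density by a factor between $e^{-\epsilon/k}$ and $e^{\epsilon/k}$.*

The proof is in Appendix F. Here $k$ is the actual number of participants, which the model identifies with $n(\theta^*)$. This is LJ's Proposition 7, and it completes their main result.

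## 7. Comparison with the Original Analysis

### 7.1 The Steps of the Proof

| Step | LJ | This paper |
|---|---|---|
| Existence and stability | Three-case Lipschitz estimate and the contraction principle | A bounded monotone sequence converges |
| Uniqueness | The same contraction | The sign of $p'$ |
| Passing from payments to thresholds | Deduced from uniqueness | The identity $p(\theta)n(\theta)=\epsilon\theta$ |
| Three payment regimes | The second derivative of $U$, which involves $h'$ | $M$ is a product of monotone factors |
| Privacy | The Laplace calculation | The same calculation |

The main saving is in the first two rows. The fourth also removes the need for $h$ to be differentiable. Where it applies, the contraction gives a geometric rate of convergence as a by-product. That rate is not part of LJ's statements, and we do not derive it.

### 7.2 Two Sensitivity Distributions

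*Uniform sensitivities.* Let $h=1$ on $[0,1]$, as in LJ's synthetic experiments. Then $K=1$, so their condition fails for all $N\ge2$. In fact, for $N\ge3$ and $\epsilon/(N-1)<\pi<\epsilon$, the map $H\circ\tau$ has slope greater than $1$ near $x=0$, so it is not a contraction in the usual metric. Proposition 2(ii) still applies, and proves the uniqueness that LJ observed numerically.

*Beta(5,2) sensitivities.* Here $h(\theta)=30\theta^4(1-\theta)$ and $H(\theta)=6\theta^5-5\theta^6$. At $\theta=4/5$,
$$H(\theta)-\theta h(\theta)=-\frac{4096}{3125}<-1.$$
Equation (6) in Appendix B then gives $p'(4/5)<0$ for all $N\ge2$. By Proposition 3, some payment has at least two stable equilibria. LJ's numerical remark that this distribution has a unique stable equilibrium at every payment therefore needs correction. The example lies outside the hypothesis of their Proposition 2, and we make no claim about the particular payments used in their experiments.

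## 8. Conclusions

We have derived the guarantees of PINE from the monotonicity of best responses and of the break-even curve. The argument covers LJ's condition and all non-increasing densities in the model. Its hypothesis is also necessary if every payment is to have exactly one stable equilibrium.

When the curve is not monotone, Theorem 2 still identifies the best pair of payment and equilibrium. Reaching that pair may require control of the users' initial beliefs or a payment that changes over time, which is a natural direction for further work.

## Appendix A. Proof of Proposition 1

By (2) and (3), $\tau(H(\theta))=\pi n(\theta)/\epsilon$. Hence $p(\theta)=\pi$ is equivalent to $\theta=\tau(H(\theta))$. This equation and the equilibrium equation $x=H(\tau(x))$ are the two results of eliminating one variable from the system $x=H(\theta)$, $\theta=\tau(x)$. Their solutions therefore correspond as claimed. ∎

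## Appendix B. Proof of Proposition 2

The function $p$ is continuous and equals $\epsilon\theta/N$ for $\theta\ge\bar\theta$. On $(0,\bar\theta)$,

$$p'(\theta)=\frac{\epsilon}{n(\theta)^2}\Big[1+(N-1)\big(H(\theta)-\theta h(\theta)\big)\Big]. \tag{6}$$

Under (i), the bracket is at least $1-(N-1)K>0$. Under (ii), $H(\theta)=\int_0^\theta h\ge\theta h(\theta)$, so the bracket is at least $1$. ∎

## Appendix C. Proof of Theorem 1

The map $H\circ\tau:[0,1]\to[0,1]$ is non-decreasing, so the order between $x^0$ and $x^1$ passes by induction to every pair $x^t,x^{t+1}$. Every trajectory is thus monotone and bounded. It converges, and by continuity its limit is an equilibrium. Since $p$ is injective, Proposition 1 allows only one equilibrium $x^*$. Monotone convergence makes $|x^t-x^*|$ non-increasing, so $x^*$ is stable.

The participation rule is (2). Finally, $p(\tau(x^*))=\pi$ and $p(\bar\theta)=\epsilon\bar\theta/N$, so $\tau(x^*)\ge\bar\theta$ exactly when $\pi N/\epsilon\ge\bar\theta$. As $x^*=H(\tau(x^*))$, this gives (a) and (b). ∎

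## Appendix D. Proof of Theorem 2

By Proposition 1, the pairs in question are exactly $(p(\theta),H(\theta))$ for $\theta\ge0$, and such a pair has payoff $U(\theta)$. On $[\bar\theta,\infty)$ the function $n$ is constant, so $U$ is strictly decreasing there. The maximizers of $U$ on $[0,\infty)$ are therefore the elements of $\Theta^*$.

If $p$ is strictly increasing, the payment determines the equilibrium by Theorem 1. Both the payment $p(\theta)$ and the total $\epsilon\theta$ increase with $\theta$, which gives the last claim. ∎

## Appendix E. Proof of Theorem 3

By Proposition 2(ii), Theorems 1 and 2 apply. It remains to maximize $U$ on $[0,\bar\theta]$, where $U'=M-\epsilon$. If $N=1$, then $M=0$ and case (a) holds.

Let $N\ge2$. In (5), the factor $h$ is non-increasing and is positive on $[0,\bar\theta)$, while the exponential is positive and strictly decreasing. So $U'$ is continuous and strictly decreasing. The unique maximizer is therefore $0$ if $U'(0)\le0$, is $\bar\theta$ if $U'(\bar\theta)\ge0$, and is the unique zero of $U'$ otherwise. In each case $\pi^*=p(\theta^*)$, and the users with $\theta_j\le\theta^*$ participate. ∎

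## Appendix F. Proof of Theorem 4

Optimality is Theorem 2. A participant has $\theta_j\le\theta^*$ and receives $\epsilon(\theta^*-\theta_j)/n(\theta^*)\ge0$. Every other user receives $0$.

Let $\mu$ and $\mu'$ be the means before and after the database is altered. Changing one bit gives $|\mu-\mu'|\le1/k$. Deleting a bit $d$ gives $\mu-\mu'=(d-\mu')/k$, and so the same bound. At any output $z$, the ratio of the two densities is $\exp\big(\epsilon|z-\mu'|-\epsilon|z-\mu|\big)$. By the triangle inequality, this lies in $[e^{-\epsilon/k},e^{\epsilon/k}]$. ∎

## Appendix G. Proof of Proposition 3

This supplementary proof is the only one to cite an outside result, the one-dimensional case of Sard's (1942) theorem: if $f$ is continuously differentiable on an open subset of $\mathbb R$, then $\{f(s):f'(s)=0\}$ has Lebesgue measure zero.

If $p$ is strictly increasing, apply Theorem 1. Suppose that it is not. Then $N\ge2$, so $\tau$ is a strictly increasing affine map for every $\pi>0$.

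First suppose that $p$ is non-decreasing. For some $\pi>0$, the solutions of $p(\theta)=\pi$ then form an interval of positive length. By Proposition 1, so do the equilibria. Each equilibrium has other constant trajectories arbitrarily close to it, so none is stable.

Otherwise, $p(a)>p(b)$ for some $a<b$. Apply Sard's theorem on $(0,\infty)\setminus\{\bar\theta\}$ to choose $\pi\in(p(b),p(a))$ such that $\pi\ne p(\bar\theta)$ and $p'\neq0$ at every solution of $p(\theta)=\pi$. Since $p(0)=0$ and $p(\theta)\to\infty$, there is a least solution $s_1<a$ and a greatest solution $s_2>b$. We have $p<\pi$ to the left of $s_1$ and $p>\pi$ to the right of $s_2$. Hence $p'(s_i)>0$ for $i=1,2$, and $p$ is strictly increasing on an open interval $I_i$ around $s_i$.

Write $\theta^t=\tau(x^t)$ for the thresholds along a trajectory. Then
$$\epsilon\theta^t=p(\theta^t)\,n(\theta^t),\qquad \epsilon\theta^{t+1}=p(s_i)\,n(\theta^t),\qquad \epsilon s_i=p(s_i)\,n(s_i).$$
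If $\theta^t\in I_i$, the monotonicity of $p$ and $n$ places $\theta^{t+1}$ between $\theta^t$ and $s_i$. Thus, when $\theta^0\in I_i$, the thresholds move monotonically towards $s_i$. Their limit lies in $I_i$ and solves $p(\theta)=\pi$, so it equals $s_i$. Since $\tau$ is strictly increasing and affine, the distinct equilibria $H(s_1)$ and $H(s_2)$ are both stable. ∎
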